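\documentclass{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\swapnumbers
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\renewcommand{\theta}{\vartheta}
\renewcommand{\phi}{\varphi}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\tr}{trace}
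\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\renewcommand{\labelenumi}{(\alph{enumi})}

\title{Information bounds and the value of feedback for stochastic heat equations observed under a measurement budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A real diffusivity, transport or source parameter is to be estimated in a linear, possibly fractional, stochastic heat equation on the $d$-dimensional torus, driven by space-time white noise. Pasemann and Rei\ss{} found the minimax rates when the measurement noise has the same level everywhere. We determine how far these rates can be improved if the same total precision may be distributed freely over space and time, at arbitrarily fine resolution and in response to earlier readings. Let $\alpha\le2$ be the order of the generator, with $\alpha>1$ for transport, let $m$ be the order of the term containing the parameter, and put $d_*=3\alpha-2m$. For $d<d_*$ no sequential design improves the rate. For $d>d_*$, and for the diffusivity also at $d=d_*$, a deterministic design with arbitrarily small budget identifies the parameter exactly. For transport and source at $d=d_*$ feedback is decisive: no deterministic design improves the rate, whereas a causal feedback design identifies the parameter exactly. The proofs rest on a Kullback--Leibler bound for sequentially observed Gaussian measures, an endpoint trace inequality and a multiscale amplification argument.
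\end{abstract}

\section{Introduction}

Measuring a random space-time field consumes a resource, such as the light dose in microscopy or the number of samples in a survey. The experimenter can often decide where and when to spend it. We study what this freedom is worth for the equation
\begin{equation}\label{EqX}
dX_t=A_\theta X_t\,dt+dW_t,\quad t\in[0,T],\qquad X_0=0,
\end{equation}
where $W$ is a cylindrical Brownian motion on $L^2(\T^d)$, $\T^d=(\R/\Z)^d$. With $L=(-\Delta)^{\alpha/2}$, $\alpha\in(0,2]$, and a direction $\xi\in\R^d\setminus\{0\}$, the generator is one of
\begin{equation}\label{EqModels}
\begin{array}{lll}
A_\theta=-\theta L,& m=\alpha&\text{(diffusivity)},\\
A_\theta=-L+\theta\partial_\xi,\quad& m=1<\alpha\quad&\text{(transport)},\\
A_\theta=-L-\theta\Id,& m=0&\text{(source)}.
\end{array}
\end{equation}
Here $m$ is the order of the term containing $\theta$. The parameter ranges over a fixed interval $\Theta=[\underline\theta,\bar\theta]$ with $0<\underline\theta<\bar\theta$.

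\citet{PR25} consider the observations $dY_t=X_tdt+\eps\,dV_t$ with an independent cylindrical Brownian motion $V$, $T\ge1$ and $\eps\in(0,1]$. We call this the \emph{uniform design}. For $d<5\alpha-2m$ their parametric theory gives the minimax rate
\begin{equation}\label{EqRate}
v_{T,\eps}=\begin{cases}T^{-1/2}\eps^{(p\vee0)/2},&p\ne0,\\ (T\log(e/\eps))^{-1/2},&p=0,\end{cases}
\qquad p:=\frac{d+2m}{\alpha}-1.
\end{equation}
The uniform design spends the precision $\eps^{-2}$ per unit of space-time volume, hence $M=T\eps^{-2}$ in total. In a regression model with $n$ samples and error variance $\sigma^2$ this total is $n/\sigma^2$. We regard $M$ as a budget and ask whether $v_{T,\eps}$ can be beaten by spending it differently. We allow both deterministic designs and designs that react to the data.

A first hint comes from \eqref{EqRate} itself. For $p>0$ we have $v_{T,\eps}^{-2}=M\eps^{2-p}$, so that a shorter and more precise experiment pays off exactly when $p>2$. The borderline $p=2$ is the dimension
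\[d_*=3\alpha-2m.\]
It lies halfway between the threshold $\alpha-2m$ for identification without noise \citep{HR95} and the threshold $5\alpha-2m$ of the uniform design.

Theorem \ref{ThmMain} answers the question in all dimensions, and Table \ref{Tab} displays the outcome for the Laplacian. Below $d_*$ the rate $v_{T,\eps}$ is optimal among all sequential designs, without any logarithmic loss. Above $d_*$ every positive budget suffices to determine $\theta$ exactly, and the same is true for the diffusivity at $d=d_*$. The main finding concerns transport and source at $d=d_*$. There, every deterministic design has information at most of order $M$, so the uniform design cannot be improved in rate. Yet a causal design that uses feedback recovers $\theta$ almost surely, with any positive budget. For fractional equations this happens in physical dimensions, for example for the source with $(d,\alpha)=(3,1)$ and for transport with $(d,\alpha)=(2,4/3)$. The identifying designs use arbitrarily small measurement regions. They delimit which information bounds can hold and are not meant as practical procedures, see Remark \ref{RemExt}(c).

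\begin{table}\centering
\begin{tabular}{|l|l|c|c|c|}
\hline
parameter& rate $v_{T,\eps}$& optimal among& optimal without feedback,& identification\\
&&all designs& identification with feedback& without feedback\\\hline
diffusivity& $T^{-1/2}\eps^{(d+2)/4}$& $d=1$& never& $d\ge2$\\
transport& $T^{-1/2}\eps^{d/4}$& $d\le3$& $d=4$& $d\ge5$\\
source& $T^{-1/2}\eps^{(d-2)_+/4}$& $d\le5$& $d=6$& $d\ge7$\\\hline
\end{tabular}
\caption{Designs with budget $T\eps^{-2}$ for $\alpha=2$ (the source rate has a logarithmic factor for $d=2$). Under the uniform design the three rates are minimax up to $d=5$, $7$ and $9$, respectively.}\label{Tab}
\end{table}

The Hellinger bound of \citet[Thm.~3.9]{PR25} is the closest earlier result. It treats a fixed observation operator $B$ through a majorant of $B^*B$ that commutes with the generator. Here the precision is an arbitrary integrable function of space and time, and under feedback the data are no longer Gaussian. We therefore use three other tools. The first is a Kullback--Leibler bound valid for every sequential design. It yields a sum over frequencies that converges exactly for $d<d_*$. The second is a trace inequality that removes the logarithmic divergence at $d=d_*$ for deterministic designs in the transport and source models. The third shows that feedback can exploit this divergence. We take a small measurement, let its sign decide where to take a second one, and add the two readings. A cloud of such pairs imitates a measurement of $X+\beta\theta$. A relative extra cost of order $s$ increases $\beta$ by an amount of order $\sqrt s$, and the construction can be nested. Thus $\beta$ becomes arbitrarily large at bounded cost.

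Noisy observations of the heat equation are also studied by \citet{PR24}, and \citet{ATW24} obtain optimal rates for noise-free local measurements at fixed locations. Sensor placement is treated algorithmically by \citet{SK20}, and \citet{PSW25} optimise a variable sensor strength for filtering. For Gaussian fields under infill asymptotics, information bounds that are uniform over designs appear in the preprint arXiv:2612.19977. In adaptive sensing, \citet{ACD13} bound the gain from feedback for estimating a sparse mean. \citet{CLS14} show that feedback helps to detect sparse correlations when each round supplies a fresh independent sample. In our problem all readings come from one realisation of a spatially homogeneous field, and there is no hidden support to be located. We are not aware of earlier lower bounds for SPDE parameters that cover feedback designs.

Section \ref{SecKL} contains the abstract Kullback--Leibler bound. In Section \ref{SecModel} we define the designs, state the main theorem and treat $d<d_*$. Section \ref{SecDet} deals with deterministic designs at $d=d_*$, and Section \ref{SecIdent} constructs the identifying designs. Notation is listed in Appendix \ref{AppNot}. Two covariance computations are deferred to Appendix \ref{AppProofs} and a central limit theorem to Appendix \ref{AppAux}.

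\section{Kullback--Leibler bounds for sequentially observed Gaussian measures}\label{SecKL}

Let $\zeta$ be a centred cylindrical Gaussian variable on a separable real Hilbert space $\cH$. Its covariance is $\Id$ under $\PP_0$ and a bounded, boundedly invertible operator $R$ under $\PP_1$. We observe
\[Y_i=\zeta(h_i)+\eta_i,\qquad h_i=h_i(Y_1,\dots,Y_{i-1})\in\cH,\qquad i=1,\dots,n,\]
with measurable maps $h_i$ and independent standard normal errors $\eta_i$. This means that $(\zeta,Y)$ has the density
\begin{equation}\label{EqJoint}
(2\pi)^{-n/2}\exp\Big(-\frac12\sum_{i=1}^n\big(y_i-\zeta(h_i(y_1,\dots,y_{i-1}))\big)^2\Big)
\end{equation}
with respect to the product of the law of $\zeta$ and Lebesgue measure.

We shall use the ridge regression identity
\begin{equation}\label{EqRidge}
\ip{(\Id+\Phi^*C\Phi)^{-1}y}{y}=\min_u\big(\norm{y-\Phi^*u}^2+\norm{C^{-1/2}u}^2\big)
\end{equation}
for a bounded operator $\Phi$ and a bounded injective operator $C\succcurlyeq0$. The minimiser is $u=C\Phi(\Id+\Phi^*C\Phi)^{-1}y$.

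\begin{theorem}\label{ThmKL}
Put $Z=\sum_{i=1}^nh_i\otimes h_i$ and $P=Z(\Id+Z)^{-1}$. The laws of $Y=(Y_1,\dots,Y_n)$ satisfy
\[\KL(\PP_0^Y\,|\,\PP_1^Y)\le\tfrac12\,\E_0\big[\tr\big((R+R^{-1}-2\Id)P\big)\big].\]
\end{theorem}

\begin{remark}
For direct observation of $\zeta$, \citet[Prop.~2.3]{PR25} bound the squared Hellinger distance by $\frac14\tr(R+R^{-1}-2\Id)$. Theorem \ref{ThmKL} weights this trace by the part $P$ of the variance that the data explain. The proof uses that feedback does not change the form of a Gaussian posterior, a standard fact in Gaussian process optimisation \citep{SKKS10}.
\end{remark}

\begin{proof}
Fix $y\in\R^n$ and define $\Phi:\R^n\to\cH$ by $\Phi a=\sum_ia_ih_i(y_1,\dots,y_{i-1})$. At this $y$ the density \eqref{EqJoint} coincides with that of the deterministic design $\Phi$. Hence the density $p_j(y)$ of $Y$ under $\PP_j$ is the $\cN(0,\Sigma_j)$-density at $y$, where $\Sigma_0=\Id+\Phi^*\Phi$ and $\Sigma_1=\Id+\Phi^*R\Phi$. For the same reason, under $\PP_0$ and given $Y=y$, the variable $\zeta$ is Gaussian with mean $\hat\zeta=\Phi\Sigma_0^{-1}y$ and covariance $\Id-\Phi\Sigma_0^{-1}\Phi^*=\Id-P$.

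From $\log x\le x-1$ we get $\log\det(\Sigma_0^{-1}\Sigma_1)\le\tr((R-\Id)P)$. The vector $\hat\zeta$ is the minimiser in \eqref{EqRidge} for $C=\Id$ and a competitor for $C=R$. Therefore
\[2\log\frac{p_0(y)}{p_1(y)}=\log\det(\Sigma_0^{-1}\Sigma_1)+\ip{(\Sigma_1^{-1}-\Sigma_0^{-1})y}{y}
\le\tr((R-\Id)P)+\ip{(R^{-1}-\Id)\hat\zeta}{\hat\zeta}.\]
For $f\in\cH$, conditioning on $Y$ gives $\norm f^2=\E_0[\zeta(f)^2]=\E_0[\ip{\hat\zeta}f^2+\ip{(\Id-P)f}f]$. Thus $\E_0[\hat\zeta\otimes\hat\zeta]=\E_0[P]$, and this operator has trace at most $n$. Taking expectations in the last display proves the claim.
\end{proof}

\section{Stochastic heat equations under a measurement budget}\label{SecModel}

From now on let $\cH=L^2([0,T]\times\T^d)$ and $S_\theta f(t)=\int_0^te^{(t-u)A_\theta}f(u)\,du$. The solution of \eqref{EqX} is the cylindrical Gaussian variable $X(\phi)=\int_0^T\ip{S_\theta^*\phi(t)}{dW_t}$, $\phi\in\cH$, with covariance $C_\theta=S_\theta S_\theta^*$. We normalise the measurement errors to unit variance and put the precision into the test functions.

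\begin{definition}
A \emph{design} is a sequence of measurable maps $\phi_i:\R^{i-1}\to\cH$. It produces, in the sense of \eqref{EqJoint}, the readings
\[Y_i=X(\phi_i)+\eta_i,\qquad\phi_i=\phi_i(Y_1,\dots,Y_{i-1}),\qquad i\ge1,\]
whose joint law is denoted by $\PP_\theta$. The design has \emph{budget} $M$ if for every sequence of readings there is a function $\mu\ge0$ on $[0,T]\times\T^d$ with
\begin{equation}\label{EqBudget}
\int\mu\le M\qquad\text{and}\qquad\sum_{i\ge1}\ip{\phi_i}f^2\le\int f^2\mu\quad\text{for all }f\in\cH.
\end{equation}
It is \emph{deterministic} if all maps $\phi_i$ are constant. It is \emph{causal} if $\phi_i=\chi_i\psi_i$ with deterministic $\psi_i$ and switches $\chi_i\in\{0,1\}$, where $\chi_i$ depends only on readings $Y_j$ for which $\psi_j$ is supported at strictly earlier times than $\psi_i$.
\end{definition}

\begin{example}\label{ExDesign}\
\begin{enumerate}
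\item Let $b$ be a bounded function of space and time and $(f_i)$ an orthonormal basis of $\cH$. The design $\phi_i=\eps^{-1}bf_i$ amounts to observing $dY_t=b(t,\cdot)X_tdt+\eps\,dV_t$ and satisfies \eqref{EqBudget} with $\mu=\eps^{-2}b^2$. For $b=1$ this is the uniform design, with budget $T\eps^{-2}$.
\item A \emph{probe} of weight $w>0$ is a function $\psi=\sqrt w\,{\bf1}_U/\operatorname{vol}(U)$, where $U$ is a compact space-time box. It measures the average of $X$ over $U$ with error variance $1/w$. By the Cauchy--Schwarz inequality, a design made of probes has budget $M$ whenever the weights used add up to at most $M$.
\end{enumerate}
\end{example}

The lower bounds below hold for general designs, which need not be causal. The constructions use probes only. We say that a design \emph{identifies} $\theta$ if some estimator satisfies $\PP_\theta(\hat\theta=\theta)=1$ for all $\theta\in\Theta$.

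\begin{theorem}\label{ThmMain}
Consider \eqref{EqX} with one of the generators \eqref{EqModels}, and let $d_*=3\alpha-2m$.
\begin{enumerate}
\item Let $d<d_*$. There is $c>0$ such that for all $T\ge1$, $\eps\in(0,1]$ and all designs with budget $T\eps^{-2}$
\begin{equation}\label{EqLB}
\inf_{\hat\theta}\sup_{\theta\in\Theta}\PP_\theta\big(\abs{\hat\theta-\theta}\ge c\,v_{T,\eps}\big)\ge\tfrac14.
\end{equation}
\item Let $d=d_*$ in the transport or source model. Then the conclusion of (a) holds for all deterministic designs, where now $v_{T,\eps}=T^{-1/2}\eps$.
\item Let $d=d_*$ in the transport or source model. For all $T,M>0$ there is a causal design with budget $M$ that identifies $\theta$.
\item Let $d>d_*$, or let $d=d_*$ in the diffusivity model. For all $T,M>0$ there is a deterministic design with budget $M$ that identifies $\theta$.
\end{enumerate}
\end{theorem}

\begin{remark}
The bounds in (a) and (b) are attained by the uniform design. In all three models $A_\theta$ is a Fourier multiplier with compact resolvent, and the moduli of $\operatorname{Im}A_\theta$ and $\partial_\theta A_\theta$ are dominated by a multiple of $-\operatorname{Re}A_\theta$. So \citet[Thm.~4.4, Cor.~4.6]{PR25} provide an estimator with error $\mathcal O_{\PP_\theta}(\mathcal I^{-1/2})$, uniformly on $\Theta$, whenever
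\[\mathcal I\sim T\sum_{k\in\Z^d}\langle k\rangle^{2m-\alpha}\big(1\wedge\eps^{-4}\langle k\rangle^{-4\alpha}\big)\]
is finite and tends to infinity. For $d<5\alpha-2m$ we have $\mathcal I\sim v_{T,\eps}^{-2}$.
\end{remark}

Part (a) follows from a bound for general Fourier multipliers. It has the same shape as $\mathcal I$, with the fourth power of the noise level replaced by the second. Write $e_k(x)=e^{2\pi i\ip kx}$, so that $Le_k=r_ke_k$ with $r_k=\abs{2\pi k}^\alpha$.

\begin{proposition}\label{PropAll}
Let $A_{\theta_0},A_{\theta_1}$ be real operators with $A_{\theta_j}e_k=a_{k,j}e_k$. Put $\delta_k=a_{k,1}-a_{k,0}$ and $\rho_k=\min_j(-\operatorname{Re}a_{k,j})$, and assume $\abs{\delta_k}\le C\rho_k$ for all $k$ and some $C>0$. Then every design with budget $M$ satisfies
\[\KL(\PP_{\theta_0}|\PP_{\theta_1})\le\sum_{k:\,\delta_k\ne0}\frac{\abs{\delta_k}^2}{\rho_k}\Big(\frac T2\wedge\frac M{\rho_k^2}\Big).\]
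\end{proposition}

\begin{proof}
The divergence is the supremum over $n$ of the divergences for the first $n$ readings, so fix $n$. Write $S_j=S_{\theta_j}$ and $E_j=(A_{\theta_1}-A_{\theta_0})S_j$. On the $k$-th Fourier mode $E_j$ has the kernel $\delta_ke^{a_{k,j}(t-u)}{\bf1}(u\le t)$, so $E_j$ is bounded. Duhamel's formula gives $S_1=S_0(\Id+E_1)$ and $(\Id+E_1)^{-1}=\Id-E_0$. Theorem \ref{ThmKL} therefore applies with $h_i=S_0^*\phi_i$ and $R=(\Id+E_1)(\Id+E_1)^*$, and
\[R+R^{-1}-2\Id=FF^*,\qquad F=E_1+E_0^*.\]
The restriction $F_k$ of $F$ to the $k$-th mode satisfies $\norm{F_k}\le2\abs{\delta_k}/\rho_k$. It also satisfies $\norm{F_k}_{HS}^2\le T\abs{\delta_k}^2/\rho_k$, because the kernels of $E_1$ and $E_0^*$ live on opposite triangles.

Complexify $\cH$ and let $(f_l)$ be an orthonormal basis of $L^2([0,T];\mathbb C)$. Then
\[\tr(F^*PF)=\sum_k\pi_k,\qquad\pi_k=\sum_l\norm{P^{1/2}F(f_le_k)}^2.\]
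From $P\preccurlyeq\Id$ we obtain $\pi_k\le T\abs{\delta_k}^2/\rho_k$. From $P\preccurlyeq Z$ and \eqref{EqBudget} we obtain
\[\pi_k\le\sum_{l,i}\abs{\ip{S_0F(f_le_k)}{\phi_i}}^2
\le\iint\mu(t,x)\sum_l\Big|\int_0^te^{a_{k,0}(t-u)}F_kf_l(u)\,du\Big|^2dt\,dx
\le\frac{M\norm{F_k}^2}{2\rho_k},\]
where the last step uses Parseval's identity. The right-hand side is at most $2M\abs{\delta_k}^2/\rho_k^3$. Both bounds hold for every sequence of readings, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMain}(a)]
Let $\delta=\abs{\theta_1-\theta_0}$. In \eqref{EqModels} we have $\abs{\delta_k}\lesssim\delta\langle k\rangle^m$, and $\rho_k\sim\langle k\rangle^\alpha$ whenever $\delta_k\ne0$. For $d<d_*$, splitting the sum at $\langle k\rangle^\alpha=\eps^{-1}$ gives
\[\KL(\PP_{\theta_0}|\PP_{\theta_1})\lesssim\delta^2T\sum_k\langle k\rangle^{2m-\alpha}\big(1\wedge\eps^{-2}\langle k\rangle^{-2\alpha}\big)\lesssim\delta^2v_{T,\eps}^{-2}.\]
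Since $v_{T,\eps}\le1$, for small $c$ there are $\theta_0,\theta_1\in\Theta$ with $\delta=2cv_{T,\eps}$ and divergence at most $1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. The events $\{\abs{\hat\theta-\theta_j}<cv_{T,\eps}\}$, $j=0,1$, are disjoint, so \eqref{EqLB} follows.
\end{proof}

\begin{remark}\label{RemExt}\
\begin{enumerate}
\item For $d=1$ and $\alpha=2$ point evaluations of $X$ exist, and the same proof applies with $\mu$ a sum of point masses. Thus $n\ge\sigma^2T$ samples with independent $\cN(0,\sigma^2)$ errors, taken at sequentially chosen space-time points, do not allow a faster rate than $T^{-1/8}(\sigma^2/n)^{3/8}$ for the diffusivity.
\item For $\nu\in(0,1]$, Proposition \ref{PropAll} gives the lower bound $T^{-1/2}\eps^{d/4}\nu^{(d+2)/4}$ for $\nu\Delta+\theta\partial_\xi$ in $d\le3$, and $\nu^{d/4}v_{T,\eps}$ for $\nu\Delta-\theta\Id$ in $d\le5$. In these dimensions the small-diffusivity lower bounds in Table 1 of \citet{PR25} therefore hold for all designs.
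\item If the $\phi_i$ contain only spatial frequencies $\abs k\le k_{\max}$, then $\pi_k=0$ for all other $k$. At $d=d_*$ the divergence is then at most of order $\delta^2M\log(e+\eps k_{\max}^\alpha)$. So the gain from feedback is at most logarithmic in the resolution.
\end{enumerate}
\end{remark}

\section{Deterministic designs in the critical dimension}\label{SecDet}

For the transport and source models put
\[\gamma=1-m/\alpha\in(0,1],\qquad q=d/\alpha-1.\]
Then $d-d_*=\alpha(q-2\gamma)$. In this section $q=2\gamma$, and no constant depends on $T$ or on the design.

We extend functions by zero and work in $L^2(\R_+\times\T^d;\mathbb C)$. Let $H=-\partial_t^2+L^2$ with Dirichlet condition at $t=0$. It is diagonalised by the functions $\sqrt{2/\pi}\sin(\omega t)e_k(x)$, $\omega>0$, with symbol $\omega^2+r_k^2$. Put
\[J=H+\Id,\qquad K=J^{-1-\gamma/2}.\]
For selfadjoint $B\succcurlyeq0$ we write $B[u,v]=\ip{B^{1/2}u}{B^{1/2}v}$ and $B[u]=B[u,u]$.

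\begin{lemma}\label{LemCompare}
There are $c,C>0$ such that for $\theta_0,\theta_1\in\Theta$, as quadratic forms on $\cH$,
\[C_{\theta_0}\succcurlyeq cJ^{-1},\qquad\pm(C_{\theta_1}-C_{\theta_0})\preccurlyeq C\abs{\theta_1-\theta_0}K.\]
\end{lemma}

\begin{proof}See Appendix \ref{AppProofs}.\end{proof}

For $\lambda\ge1/2$ introduce the commuting operators
\[J_\lambda=H+\lambda^2\Id,\qquad V_\lambda=\lambda^\gamma J_\lambda^{1-\gamma/2},\qquad H_\lambda=H+V_\lambda.\]
They satisfy
\begin{equation}\label{EqV}
\lambda^2\Id\preccurlyeq V_\lambda\preccurlyeq J_\lambda\preccurlyeq H_\lambda\preccurlyeq2J_\lambda,\qquad V_{2\lambda}\succcurlyeq2^\gamma V_\lambda.
\end{equation}
Given a bounded function $b\ge0$ of compact support, acting by multiplication, set
\[G_\lambda=b(\Id+bH_\lambda^{-1}b)^{-1}b.\]
Then $0\preccurlyeq G_\lambda\preccurlyeq G_{2\lambda}$.

\begin{proposition}\label{PropTrace}
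If $q=2\gamma>0$, then $\norm{K^{1/2}G_1K^{1/2}}_{HS}^2\le C\int b^2$ with $C$ independent of $b$.
\end{proposition}

\begin{remark}
Estimating each dyadic frequency band separately gives the bound $C\int b^2$ for every band, and the sum diverges. The proof shows instead that the contribution of a band is controlled by the increment of a bounded monotone energy. The inequality resembles the endpoint Lieb--Thirring inequality of \citet{W96}, which also bounds a spectral sum by the $L^1$-norm of a potential.
\end{remark}

\begin{proof}
For bounded $f$ we have $bf\in L^2$, so $u_\lambda^f=H_\lambda^{-1}G_\lambda f$ is well defined and linear in $f$. It minimises $\norm{b(f-u)}^2+H_\lambda[u]$ and satisfies
\begin{equation}\label{EqEuler}
H_\lambda[u_\lambda^f,v]+\ip{b^2u_\lambda^f}v=\ip{b^2f}v
\end{equation}
for all $v$ in the form domain of $H$. Sums over $\lambda$ run through $1,2,4,\dots$

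\emph{Step 1: a monotone energy.} Let $u_\lambda$ be the minimiser and $\mathcal E_\lambda$ the minimum for $f=1$. The competitor $u=0$ gives $0\le\mathcal E_\lambda\le\int b^2$. Using $u_\lambda$ as a competitor for $\mathcal E_{\lambda/2}$, we obtain from \eqref{EqV} that $\mathcal E_\lambda-\mathcal E_{\lambda/2}\ge(1-2^{-\gamma})V_\lambda[u_\lambda]$. Hence
\begin{equation}\label{EqEnergy}
\sum_\lambda V_\lambda[u_\lambda]\lesssim\int b^2.
\end{equation}

\emph{Step 2: plane waves behave like constants.} Let $f(t,x)=e^{i\omega t}e_l(x)$ with $\omega^2+r_l^2\le4\lambda^2$. We claim
\begin{equation}\label{EqWave}
V_\lambda[u_\lambda^f]\lesssim V_\lambda[u_\lambda].
\end{equation}
Multiplication by $f$ is unitary and preserves the form domain. Since $r_{k+l}+\lambda\sim r_k+\lambda$, we have $J_\lambda[fu]\sim J_\lambda[u]$. Operator monotonicity of $x\mapsto x^{1-\gamma/2}$ then yields $V_\lambda[fu]\sim V_\lambda[u]$. Let $u_k,v_k$ denote spatial Fourier coefficients. Integration by parts in $t$ gives
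\[H[fu,fv]-H[u,v]=2i\omega\ip u{\partial_tv}+\omega^2\ip uv+\sum_k(r_{k+l}^2-r_k^2)\ip{u_k}{v_k}.\]
Here
\[\abs{r_{k+l}^2-r_k^2}\lesssim\lambda^{\gamma/2}(r_k+\lambda)^{2-\gamma/2}.\]
This is clear if $r_k\le8\lambda$. Otherwise $\abs k\ge2\abs l$, and the mean value theorem gives the bound $C\lambda^{1/\alpha}r_k^{2-1/\alpha}$, which suffices because $\gamma/2\le1/\alpha$. Applying the Cauchy--Schwarz inequality to these terms, to $V_\lambda[fu,fv]$ and to $V_\lambda[u,v]$, we find
\begin{equation}\label{EqComm}
\big|H_\lambda[fu,fv]-H_\lambda[u,v]\big|\lesssim V_\lambda[u]^{1/2}J_\lambda[v]^{1/2}.
\end{equation}
Now write $u_\lambda^f=f(u_\lambda+w)$. Test \eqref{EqEuler} with $fw$, test the equation for $u_\lambda$ with $w$, and subtract. This gives
\[H_\lambda[fw]+\norm{bw}^2=H_\lambda[u_\lambda,w]-H_\lambda[fu_\lambda,fw].\]
The left-hand side is at least $cJ_\lambda[w]$. By \eqref{EqComm} we conclude $V_\lambda[w]\le J_\lambda[w]\lesssim V_\lambda[u_\lambda]$, and \eqref{EqWave} follows.

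\emph{Step 3: telescoping.} Let $K_\lambda=K{\bf1}(\lambda^2\le J<4\lambda^2)$, with symbol $K_\lambda(\omega,l)$. With $f_{\omega,l}=\sin(\omega t)e_l(x)$ we have
\[bK_\lambda b=\frac2\pi\sum_l\int_0^\infty K_\lambda(\omega,l)\,(bf_{\omega,l})\otimes(bf_{\omega,l})\,d\omega,\qquad
\sum_l\int_0^\infty K_\lambda(\omega,l)\,d\omega\lesssim\lambda^{1+d/\alpha}\lambda^{-2-\gamma}=\lambda^{q-\gamma}.\]
In particular $bK_\lambda b$ is trace class. Fix a dyadic $\bar\lambda$ and put
\[K_{\ge\lambda}=\sum_{\lambda\le\lambda'\le\bar\lambda}K_{\lambda'},\qquad s_\lambda=\norm{K_{\ge\lambda}^{1/2}G_\lambda K_{\ge\lambda}^{1/2}}_{HS}^2=\tr\big((G_\lambda K_{\ge\lambda})^2\big).\]
Expanding $K_{\ge\lambda}=K_\lambda+K_{\ge2\lambda}$ and using $0\preccurlyeq G_\lambda\preccurlyeq G_{2\lambda}$, we obtain
\[s_\lambda\le s_{2\lambda}+2\tr(K_\lambda G_\lambda K_{\ge\lambda}G_\lambda)
=s_{2\lambda}+\frac4\pi\sum_l\int_0^\infty K_\lambda(\omega,l)\,K_{\ge\lambda}[G_\lambda f_{\omega,l}]\,d\omega.\]
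A comparison of symbols shows $K_{\ge\lambda}\preccurlyeq C\lambda^{-\gamma}H_\lambda^{-1}V_\lambda H_\lambda^{-1}$. On the support of $K_\lambda(\omega,l)$ the function $f_{\omega,l}$ is a combination of two plane waves as in Step 2. Hence $K_{\ge\lambda}[G_\lambda f_{\omega,l}]\lesssim\lambda^{-\gamma}V_\lambda[u_\lambda]$ there, and
\[s_\lambda\le s_{2\lambda}+C\lambda^{q-2\gamma}V_\lambda[u_\lambda].\]
Since $q=2\gamma$ and $s_{2\bar\lambda}=0$, the bound \eqref{EqEnergy} gives $s_1\lesssim\int b^2$. Let $\bar\lambda\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMain}(b)]
As in part (a), it suffices to prove $\KL\lesssim\delta^2M$ for the first $n$ readings, where $\delta=\abs{\theta_1-\theta_0}$. We may assume that $b=\sqrt\mu$ is bounded. Indeed, multiplying $\mu$ and the $\phi_i$ by ${\bf1}(\mu\le a)$ preserves \eqref{EqBudget}, and the covariance matrices of the readings converge as $a\to\infty$.

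Define $\Phi x=\sum_{i\le n}x_i\phi_i$, $\Sigma_j=\Id+\Phi^*C_{\theta_j}\Phi$ and $\Sigma=\Id+\Phi^*J^{-1}\Phi$. The two divergences between $\cN(0,\Sigma_0)$ and $\cN(0,\Sigma_1)$ add up to $\frac12\norm{\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_1^{-1/2}}_{HS}^2$. For selfadjoint $B$ of finite rank, $\pm B\preccurlyeq B'$ implies $\norm B_{HS}\le\norm{B'}_{HS}$, as one sees in an eigenbasis of $B$. Lemma \ref{LemCompare} therefore yields
\[\KL\lesssim\delta^2\norm{\Sigma^{-1/2}\Phi^*K\Phi\Sigma^{-1/2}}_{HS}^2=\delta^2\norm{K^{1/2}\Phi\Sigma^{-1}\Phi^*K^{1/2}}_{HS}^2.\]
By \eqref{EqRidge}, \eqref{EqBudget} and \eqref{EqV},
\[\ip{\Phi\Sigma^{-1}\Phi^*f}f=\min_u\big(\abs{\Phi^*(f-u)}^2+J[u]\big)\le\min_u\big(\norm{b(f-u)}^2+H_1[u]\big)=\ip{G_1f}f.\]
Proposition \ref{PropTrace} now gives $\KL\lesssim\delta^2M$.
\end{proof}

\section{Exact identification}\label{SecIdent}

In this section $T$ is fixed and constants may depend on it. We prove the following statement, with a causal design for Theorem \ref{ThmMain}(c) and a deterministic design for (d):
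\begin{itemize}
\item[$(*)$] For every open interval $I\subset(0,T)$ and all $M,\eta>0$ there is a design with budget $M$, consisting of finitely many probes in $I\times\T^d$, and an estimator with $\sup_{\theta\in\Theta}\E_\theta[\abs{\hat\theta-\theta}\wedge1]\le\eta$.
\end{itemize}
This suffices. Apply $(*)$ in consecutive disjoint intervals $I_j$, $j\ge1$, with budgets $2^{-j}M$ and risks $2^{-j}$. The concatenated design has budget $M$. Its estimators satisfy $\sum_j\E_\theta[\abs{\hat\theta_j-\theta}\wedge1]<\infty$, so they converge to $\theta$ almost surely.

\subsection{Clouds of small probes}\label{SecCloud}

Consider the transport or source model with $q\ge2\gamma$. For $z=(t,x)$ put $\abs z=\abs t+\abs x^\alpha$ and $\tau\cdot z=(\tau t,\tau^{1/\alpha}x)$. Then $\abs{z-z'}$ is a quasi-distance, and balls of small radius $r$ have volume of order $r^{q+2}$.

Let $U_0=[0,1]^{1+d}$ and $U_\pm=U_0+(2,y_\pm)$ with vectors $y_\pm\in\R^d$. The \emph{triple} at $z$ of scale $\tau$ consists of the boxes $z+\tau\cdot U_j$, $j\in\{0,+,-\}$. Its first box ends strictly before the other two begin. Let $\Gamma^\theta(z,\tau)$ be $\tau^q$ times the covariance matrix of the averages of $X$ over these three boxes. We also admit the reference value $\theta=0$. The matrix $\Gamma^0(z,\tau)$ is known to the experimenter.

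\begin{lemma}\label{LemKernel}\
\begin{enumerate}
\item $C_\theta$ has a kernel $c_\theta(z,z')$, continuous in $(\theta,z,z')$ for $z\ne z'$, with $0\le c_\theta(z,z')\lesssim\abs{z-z'}^{-q}$ uniformly in $\theta\in[0,\bar\theta]$.
\item There are matrices $\Gamma\succcurlyeq0$ and $\dot\Gamma$ such that, as $\tau\to0$,
\[\Gamma^0(z,\tau)\to\Gamma,\qquad\tau^{-\gamma}\big(\Gamma^\theta(z,\tau)-\Gamma^0(z,\tau)\big)\to\theta\dot\Gamma,\]
uniformly in $\theta\in\Theta$ and for $z$ in compact subsets of $(0,T)\times\T^d$. The vectors $y_\pm$ can be chosen such that $\kappa:=\dot\Gamma_{0+}-\dot\Gamma_{0-}>0$.
\end{enumerate}
\end{lemma}

\begin{proof}See Appendix \ref{AppProofs}.\end{proof}

Fix such $y_\pm$. Let $B_1,\dots,B_n\subset I\times\T^d$ be boxes, which may overlap. For large $N$ we select disjoint sets $\cZ_l\subset B_l$ of $N$ points each. To do so, divide space-time into congruent cells whose duration is of order $aN^{-1/(q+2)}$ and whose spatial side is of the order of this duration to the power $1/\alpha$. Colour the cells cyclically in time with $n$ colours. For small fixed $a$, the box $B_l$ contains at least $N$ cells of colour $l$. Let $\cZ_l$ consist of the centres of $N$ of them, chosen so that the empirical measure of $\cZ_l$ converges to the uniform distribution on $B_l$. Such a choice exists, since a uniformly random choice converges in probability.

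Each point of $\cZ=\bigcup_l\cZ_l$ has $\mathcal O(Nr^{q+2})$ other points within distance $r$. Summation over dyadic shells gives
\begin{equation}\label{EqShell}
\frac1N\sum_{z'\in\cZ:\,0<\abs{z-z'}\le r}\abs{z-z'}^{-q}\lesssim r^2,\qquad z\in\cZ,\ r>0.
\end{equation}
Fix $s>0$ and weights $w_l\sim1/N$, and put $\tau_l=(w_l/s)^{1/q}$. At each $z\in\cZ_l$ place the triple of scale $\tau_l$, with a probe of weight $w_l$ on each of its boxes. Since $\tau_l\sim N^{-1/q}=o(N^{-1/(q+2)})$, each triple is much smaller than its cell. Let $\zeta_z\in\R^3$ be the Gaussian vector of the three readings, with independent errors. Lemma \ref{LemKernel} gives, uniformly in $z$ and $\theta$,
\[\Cov(\zeta_z)=\Id+s\Gamma^\theta(z,\tau_l)\to\Id+s\Gamma,\qquad
\varrho_{zz'}:=\norm{\Cov(\zeta_z,\zeta_{z'})}\lesssim N^{-1}\abs{z-z'}^{-q}\quad(z\ne z').\]
By \eqref{EqShell} and the separation of the points,
\begin{equation}\label{EqWeak}
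\max_z\sum_{z'\ne z}\varrho_{zz'}=\mathcal O(1),\qquad\max_{z\ne z'}\varrho_{zz'}\to0.
\end{equation}
These are the hypotheses of Lemma \ref{LemCLT}.

\subsection{Identification without feedback}

\begin{proof}[Proof of Theorem \ref{ThmMain}(d)]
In the transport and source models we have $q>2\gamma$. Take a single cloud with $s=1$ and $w_1=\tau^q=M/(3N)$, read all its probes, and put
\[\hat\theta=\frac1{\kappa\tau^\gamma N}\sum_{z\in\cZ}\Big(\zeta_{z,0}(\zeta_{z,+}-\zeta_{z,-})-\Gamma^0_{0+}(z,\tau)+\Gamma^0_{0-}(z,\tau)\Big).\]
By Lemma \ref{LemKernel}(b), $\E_\theta[\hat\theta]\to\theta$ uniformly. By Lemma \ref{LemCLT}(a), $\Var(\hat\theta)\lesssim N^{-1}\tau^{-2\gamma}\sim\tau^{q-2\gamma}\to0$. This proves $(*)$.

In the diffusivity model we have $d\ge\alpha$. Let $f_h=h^{-d}{\bf1}_{[0,h]^d}$. As $h\to0$, its Fourier coefficients $\hat f_h(k)$ tend to one, so
\[\Lambda_h:=\sum_{k\ne0}\frac{\abs{\hat f_h(k)}^2}{2r_k}\to\infty.\]
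For fixed distinct times $t_1,\dots,t_n\in I$ the covariance of $\ip{X_{t_i}}{f_h}$ and $\ip{X_{t_j}}{f_h}$ is
\[t_i\wedge t_j+\sum_{k\ne0}\abs{\hat f_h(k)}^2\,\frac{e^{-\theta r_k\abs{t_i-t_j}}-e^{-\theta r_k(t_i+t_j)}}{2\theta r_k}=\theta^{-1}\Lambda_h{\bf1}(i=j)+\mathcal O(1),\]
uniformly in $h$ and $\theta$. For fixed $h$ the left-hand side is continuous in $(t_i,t_j,\theta)$. The expansion thus persists when we average over sufficiently short time intervals around the $t_i$. Probes of weight $1/\Lambda_h$ on the resulting boxes cost $n/\Lambda_h\to0$ in total. The covariance matrix of their readings converges to $(1+\theta^{-1})\Id$, uniformly on $\Theta$. Estimating $1+\theta^{-1}$ by the mean square of the readings, and taking first $n$ large and then $h$ small, proves $(*)$.
\end{proof}

\subsection{Identification by feedback}

Now let $q=2\gamma>0$. We embed our problem in a family of auxiliary models. In the model with \emph{offset} $\beta\in\R$ the field $X$ is replaced by $X+\beta\theta$. A probe $\psi_l$ of weight $W_l$ then has the potential reading
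\[Y_l=X(\psi_l)+\sqrt{W_l}\,\beta\theta+\eta_l.\]
The actual model has offset zero.

\begin{definition}
A \emph{protocol} consists of probes $\psi_1,\dots,\psi_n$ in $I\times\T^d$, ordered by starting time, switches $\chi_l:\R^n\to\{0,1\}$ and an output $\hat\theta:\R^n\to\R$. These maps are applied to the vector $y$ of potential readings, subject to three conditions.
\begin{enumerate}
\item $\chi_l(y)$ is a function of the pairs $(\chi_j(y),\chi_j(y)y_j)$ for which $\psi_j$ ends strictly before $\psi_l$ begins.
\item $\hat\theta(y)$ is a function of the pairs $(\chi_j(y),\chi_j(y)y_j)$, $j\le n$.
\item All maps are piecewise affine with finitely many polyhedral pieces.
\end{enumerate}
The \emph{cost} of the protocol is $\max_y\sum_l\chi_l(y)W_l$. Let $\cR(\beta,M)$ be the infimum of $\sup_{\theta\in\Theta}\E_\theta[\abs{\hat\theta-\theta}\wedge1]$ over all protocols of cost at most $M$ in the model with offset $\beta$.
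\end{definition}

For $\beta=0$ a protocol is a causal design with budget equal to its cost, together with an estimator. So we must show $\cR(0,M)=0$. The key step trades a small increase of the budget for a much larger increase of the offset.

\begin{proposition}\label{PropAmp}
Let $q=2\gamma>0$. There are numbers $\sigma_s>0$ and $\beta_s$, $s\in(0,1]$, with
\[\sigma_s^2=1+\mathcal O(s),\qquad\beta_s=\sqrt s\,\Big(\frac\kappa{\sqrt{8\pi}}+\mathcal O(s)\Big)\qquad(s\to0),\]
such that $\cR(\beta,\sigma_s^2M)\le\cR(\beta+\beta_s,M)$ for all $\beta\in\R$ and $M>0$.
\end{proposition}

\begin{proof}
\emph{Step 1: the feedback rule.} On a triple we read the first probe. If its reading is positive we then read the probe $+$, and otherwise the probe $-$. The sum of the two readings taken is $F(y)=\ell(y)+G(y)$, where
\[\ell(y)=y_0+\tfrac12(y_++y_-),\qquad G(y)=\tfrac12\sgn(y_0)(y_+-y_-),\]
with $\sgn(0)=-1$. The function $\ell$ is linear, and $G$ is even up to a null set. Let $\zeta\sim\cN(0,\Id+s\Xi)$ for a $3\times3$ matrix $\Xi\succcurlyeq0$, and let ${\bf1}=(1,1,1)$. Regressing $\zeta_+-\zeta_-$ on $\zeta_0$ gives, for $h\in\R$,
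\begin{equation}\label{EqMean}
\E[F(\zeta+h{\bf1})]=2h+s\Psi_s(\Xi)\,e^{-h^2/(2+2s\Xi_{00})},\qquad\Psi_s(\Xi):=\frac{\Xi_{0+}-\Xi_{0-}}{\sqrt{2\pi(1+s\Xi_{00})}}.
\end{equation}
By symmetry,
\[\E[F(\zeta)^2]=\tfrac12\E[(\zeta_0+\zeta_+)^2]+\tfrac12\E[(\zeta_0+\zeta_-)^2]=2+\mathcal O(s).\]
Take $\Xi=\Gamma$ and define
\[\sigma_s^2=\tfrac12\Var(F(\zeta)),\qquad\beta_s=\frac{\sqrt s}2\,\frac d{du}\Psi_s(\Gamma+u\dot\Gamma)\Big|_{u=0}.\]
These numbers have the stated expansions and do not depend on $\beta$ or $M$.

\emph{Step 2: replacing probes by clouds.} Fix $s$ and $\beta$. Take a protocol of cost at most $M$, with probes $\psi_l$ of weights $W_l$ on boxes $B_l$. Build the clouds of Section \ref{SecCloud} with
\[w_l=\frac{\sigma_s^2W_l}{2N}=s\tau_l^q.\]
Under the offset $\beta$, the triple at $z\in\cZ_l$ has the potential readings $\zeta_z+h_l{\bf1}$ with $h_l=\sqrt{w_l}\,\beta\theta$. Define the simulated readings
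\[\tilde Y_l=\frac1{\sigma_s\sqrt{2N}}\sum_{z\in\cZ_l}\Big(F(\zeta_z+h_l{\bf1})-s\Psi_s\big(\Gamma^0(z,\tau_l)\big)\Big).\]
The new protocol applies the rule of Step 1 to all triples of cloud $l$ if $\chi_l(\tilde Y)=1$, and reads none of them otherwise. Its output is $\hat\theta(\tilde Y)$.

This is again a protocol. Cloud $l$ lies in $B_l$, the first box of each triple precedes the other two, and $\chi_l(\tilde Y)\tilde Y_l$ is computed from readings that are actually taken. Hence conditions (a) and (b) hold. Condition (c) is stable under the compositions involved. Exactly two probes are read in each active triple, so an active cloud costs $2Nw_l=\sigma_s^2W_l$. The total cost is at most $\sigma_s^2M$.

\emph{Step 3: the limit of the simulated readings.} Let $N\to\infty$ and $\theta_N\to\theta$ in $\Theta$. We claim that, under $\theta_N$ and the offset $\beta$, the vector $\tilde Y$ converges in law to the vector of potential readings of $\psi_1,\dots,\psi_n$ under $\theta$ and the offset $\beta+\beta_s$.

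We begin with the means. The relation $q=2\gamma$ gives $s\tau_l^\gamma=\sqrt s\sqrt{w_l}$. By Lemma \ref{LemKernel}(b) and the smoothness of $\Psi_s$,
\[s\Psi_s\big(\Gamma^{\theta_N}(z,\tau_l)\big)-s\Psi_s\big(\Gamma^0(z,\tau_l)\big)=2\sqrt{w_l}\,\big(\beta_s\theta+o(1)\big),\]
uniformly in $z\in\cZ_l$. The exponential factor in \eqref{EqMean} is $1+\mathcal O(1/N)$. Consequently
\[\E[\tilde Y_l]=\frac{2N\sqrt{w_l}}{\sigma_s\sqrt{2N}}\big((\beta+\beta_s)\theta+o(1)\big)\longrightarrow\sqrt{W_l}\,(\beta+\beta_s)\theta.\]

We turn to the fluctuations. Since $h_l\to0$, the difference $F(\zeta_z+h_l{\bf1})-F(\zeta_z)$ tends to zero in $L^2$, uniformly in $z$. By Lemma \ref{LemCLT}(a) we may therefore drop $h_l$ in $\tilde Y_l-\E[\tilde Y_l]$. For distinct $z\in\cZ_l$ and $z'\in\cZ_{l'}$ we have
\[\Cov\big(\ell(\zeta_z),\ell(\zeta_{z'})\big)=4\sqrt{w_lw_{l'}}\;\bar c_{zz'},\]
where $\bar c_{zz'}$ is an average of $c_{\theta_N}$ over pairs of points from the two triples. Summing over these $z\ne z'$,
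\[\frac1{2N\sigma_s^2}\sum\Cov\big(\ell(\zeta_z),\ell(\zeta_{z'})\big)=\frac{\sqrt{W_lW_{l'}}}{N^2}\sum\bar c_{zz'}\longrightarrow\iint c_\theta\,\psi_l\psi_{l'}=\ip{C_\theta\psi_l}{\psi_{l'}}.\]
Indeed, by Lemma \ref{LemKernel}(a) and \eqref{EqShell}, pairs at distance at most $r$ contribute $\mathcal O(r^2)$ to both sides. Away from the diagonal we use the continuity of the kernel and the convergence of the empirical measures. Lemma \ref{LemCLT}(b) and the definition of $\sigma_s$ now show that $\tilde Y-\E[\tilde Y]$ is asymptotically normal with covariances $\ip{C_\theta\psi_l}{\psi_{l'}}+{\bf1}(l=l')$. This proves the claim.

\emph{Step 4: the risk.} The limit law has a Lebesgue density, and $\hat\theta$ is continuous outside a Lebesgue null set. So the risk of the new protocol at $\theta_N$ converges to the risk of the original protocol at $\theta$ under the offset $\beta+\beta_s$. Since $\Theta$ is compact, the upper limit of the maximal risk of the new protocols is at most the maximal risk of the original one. Taking the infimum over the original protocols completes the proof.
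\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMain}(c)]
Put $s_j=j^{-2}$. Then $\sum_js_j<\infty$ and $\sum_j\sqrt{s_j}=\infty$. Hence the products $\prod_{j\le n}\sigma_{s_j}^2$ are bounded by a constant $C$, while $\beta^{(n)}:=\sum_{j\le n}\beta_{s_j}\to\infty$. Applying Proposition \ref{PropAmp} $n$ times gives
\[\cR(0,M)\le\cR(\beta^{(n)},M/C).\]
Under a large offset $\beta$, one fixed probe of weight $W=M/C$ with the output $Y_1/(\beta\sqrt W)$ has risk $\mathcal O(1/\beta)$, uniformly on $\Theta$. Thus $\cR(0,M)=0$, which proves $(*)$.
\end{proof}

\begin{remark}
The offset is generated by the nonlinear part $G$ of the sum of two readings. A deterministic design could also compute $F$, but it would have to read all three probes. This would multiply the cost by about $3/2$ at every level of the nesting. Feedback avoids paying for the unused probe and reduces this factor to $1+\mathcal O(s)$.
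\end{remark}

\appendix

\section{Notation}\label{AppNot}

We write $a\lesssim b$ or $a=\mathcal O(b)$ for an inequality up to a constant factor, and $a\sim b$ if $a\lesssim b\lesssim a$. Constants may depend on $d,\alpha,\xi$ and $\Theta$. In Section \ref{SecIdent} they may also depend on $T$ and on the quantities held fixed in the limit under consideration. We set $\langle k\rangle=1+\abs k$. For $x\in\T^d$, $\abs x$ is the distance to zero. The relation $\preccurlyeq$ is the order of quadratic forms, $\norm\cdot_{HS}$ is the Hilbert--Schmidt norm, and $(h\otimes h)f=\ip fhh$. Scalar products are linear in the first argument. Real operators are complexified when convenient, which leaves their traces unchanged. Finally, $\KL(\PP|\mathbb Q)=\E_\PP[\log(d\PP/d\mathbb Q)]$.

\section{Further proofs}\label{AppProofs}

\begin{proof}[Proof of Lemma \ref{LemCompare}]
We argue mode by mode, with constants independent of $k$. In the transport model the mode $k=0$ is a Brownian motion for every $\theta$. Its covariance form is the increasing limit of that of $(-\partial_t^2+\rho^2)^{-1}$ as $\rho\downarrow0$, so both claims hold for this mode.

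For any other mode put $\bar r=1+r_k$ and $\delta=\abs{\theta_1-\theta_0}$. The eigenvalue $-\rho_\theta+i\omega_\theta$ of $A_\theta$ satisfies
\[\rho_\theta\sim\bar r,\qquad\abs{\omega_\theta}\lesssim\bar r,\qquad\abs{\rho_{\theta_1}-\rho_{\theta_0}}+\abs{\omega_{\theta_1}-\omega_{\theta_0}}\lesssim\delta\bar r^{1-\gamma}.\]
On the half-line, $S_\theta$ is the inverse of $\partial_t+\rho_\theta-i\omega_\theta$ with zero initial value. Hence $S_\theta S_\theta^*$ is the inverse of the Dirichlet operator
\[D_\theta=-\partial_t^2+2i\omega_\theta\partial_t+\omega_\theta^2+\rho_\theta^2.\]
On functions supported in $[0,T]$ the forms of $D_\theta^{-1}$ and $C_\theta$ agree. We have
\[D_\theta[u]=\norm{\partial_tu-i\omega_\theta u}^2+\rho_\theta^2\norm u^2\sim J[u],\]
which proves the first claim.

Next, $\norm{(J-D_\theta)u}\lesssim\bar rJ[u]^{1/2}\lesssim\norm{D_\theta u}$, so $JD_\theta^{-1}$ is uniformly bounded. Interpolation with its adjoint shows that $J^aD_\theta^{-1}J^{1-a}$ is uniformly bounded for $a\in[0,1]$. Likewise $\norm{\partial_tJ^{-1/2}}\le1$, and $\partial_t$ is antisymmetric on the form domain of $J$, so interpolation gives $\abs{\ip{\partial_tu}u}\le J^{1/2}[u]$. Therefore
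\[\abs{\ip{(D_{\theta_1}-D_{\theta_0})u}u}\lesssim\delta\bar r^{1-\gamma}\big(\abs{\ip{\partial_tu}u}+\bar r\norm u^2\big)\lesssim\delta J^{1-\gamma/2}[u].\]
With $a=1/2+\gamma/4$ the resolvent identity reads
\[J^a(D_{\theta_1}^{-1}-D_{\theta_0}^{-1})J^a=\big(J^aD_{\theta_1}^{-1}J^{1-a}\big)\big(J^{a-1}(D_{\theta_0}-D_{\theta_1})J^{a-1}\big)\big(J^{1-a}D_{\theta_0}^{-1}J^a\big).\]
The right-hand side has norm $\mathcal O(\delta)$, and $K=J^{-2a}$. This is the second claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{LemKernel}]
Let $g_v(x)=v^{-d/\alpha}g_1(v^{-1/\alpha}x)$ be the density on $\R^d$ with Fourier transform $e^{-v\abs u^\alpha}$. It is smooth and positive, with $g_1(x)\lesssim(1+\abs x)^{-d-\alpha}$ \citep{BG60}. By subordination, $\nabla g_1(x)=-2\pi x\,\tilde g(\abs x)$, where $\tilde g$ is the radial profile of the corresponding density in dimension $d+2$; see \citet{BJ07}. For $\alpha=2$ these facts are immediate.

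The kernel of $e^{-vL}$ is the periodisation $p_v$ of $g_v$. For $v\le2T$, the difference $p_v-g_v$ and its gradient are therefore uniformly bounded on $[-1/2,1/2]^d$, and
\begin{equation}\label{EqHeat}
\abs{\nabla^jp_v(x)}\lesssim(v+\abs x^\alpha)^{-q-1-j/\alpha},\qquad j=0,1.
\end{equation}
By the semigroup property, $c_\theta((t,x),(t',x'))$ equals
\[\frac12\int_{\abs{t-t'}}^{t+t'}e^{-\theta v}p_v(x-x')\,dv\quad\text{(source)},\qquad
\frac12\int_{\abs{t-t'}}^{t+t'}p_v\big(x-x'+\theta(t-t')\xi\big)\,dv\quad\text{(transport)}.\]
In the transport model $\alpha>1$ implies $\abs{\theta(t-t')\xi}^\alpha\lesssim v$ on the range of integration, so the shift does not affect \eqref{EqHeat}. Integration proves (a). Using $1-e^{-\theta v}\le\theta v$ and $q\ge2$ for the source, and the gradient bound for transport, we also obtain
\begin{equation}\label{EqDiff}
\abs{(c_\theta-c_0)(z,z')}\lesssim\abs{z-z'}^{\gamma-q}.
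\end{equation}

For (b), evaluate the kernels at $z+\tau\cdot w$ and $z+\tau\cdot w'$, where $w-w'=(u,y)\ne0$. Replacing $p_v$ by $g_v$ changes them by $\mathcal O(1)$, which is negligible since $q>\gamma$. After the substitution $v\mapsto\tau v$ the upper limit of integration tends to infinity. The factor $e^{-\theta v}$ becomes $e^{-\theta\tau v}$, and the shift becomes $\theta\tau^\gamma u\xi$. Dominated convergence gives
\[\tau^qc_0\to\frac12\int_{\abs u}^\infty g_v(y)\,dv,\qquad\tau^{q-\gamma}(c_\theta-c_0)\to\theta\dot g(u,y),\]
where
\[\dot g(u,y)=-\frac12\int_{\abs u}^\infty vg_v(y)\,dv\quad\text{(source)},\qquad\dot g(u,y)=\frac u2\int_{\abs u}^\infty\partial_\xi g_v(y)\,dv\quad\text{(transport)}.\]
The bounds in (a) and \eqref{EqDiff} are locally integrable, so these limits may be integrated over $U_i\times U_j$. The argument applies along any convergent sequence of $(\theta,z)$ in the stated range, which gives uniformity.

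Finally, $\dot\Gamma_{0\pm}=\Upsilon(y_\pm)$ with $\Upsilon(y)=\int_{U_0+(2,y)}\int_{U_0}\dot g(w-w')\,dw'\,dw$. Since $\abs{\dot g(w)}\lesssim\abs w^{\gamma-q}$, we have $\Upsilon(y)\to0$ as $\abs y\to\infty$. In the source model $\Upsilon<0$ everywhere. In the transport model $\Upsilon(y)<0$ if $y$ is a large positive multiple of $\xi$, because $\partial_\xi g_v(x)<0$ whenever $\ip\xi x>0$. Choose $y_-$ with $\Upsilon(y_-)<0$ and then $\abs{y_+}$ large.
\end{proof}

\section{Auxiliary results}\label{AppAux}

The following lemma is a triangular-array version of the theorems of \citet{BM83} and \citet{A94}. We include the short proof, which follows their method.

\begin{lemma}\label{LemCLT}
For each $N$ let $(\zeta_z)_{z\in\cZ}$ be jointly Gaussian centred vectors in $\R^3$, where $\cZ$ is the disjoint union of a fixed number of sets $\cZ_1,\dots,\cZ_n$ of size $N$. Assume that $\Cov(\zeta_z)$ converges, uniformly in $z$, to an invertible matrix $\Sigma$, and that $\varrho_{zz'}=\norm{\Cov(\zeta_z,\zeta_{z'})}$ satisfies \eqref{EqWeak}.
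\begin{enumerate}
\item For large $N$ and arbitrary functions $f_z$ we have $\Var\big(N^{-1/2}\sum_zf_z(\zeta_z)\big)\lesssim\max_z\E[f_z(\zeta_z)^2]$.
\item Let $F=\ell+G$, where $\ell$ is linear and $G$ is even, measurable and of polynomial growth. Suppose that
\[\frac1N\sum_{z\in\cZ_l,\,z'\in\cZ_{l'},\,z\ne z'}\Cov\big(\ell(\zeta_z),\ell(\zeta_{z'})\big)\to B_{ll'}.\]
Then $\big(N^{-1/2}\sum_{z\in\cZ_l}(F(\zeta_z)-\E[F(\zeta_z)])\big)_{l\le n}$ converges in law to $\cN(0,B+\Var(F(\zeta))\Id)$, where $\zeta\sim\cN(0,\Sigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $z\ne z'$ the canonical correlations of $\zeta_z$ and $\zeta_{z'}$ are $\mathcal O(\varrho_{zz'})$. Expanding in Hermite polynomials of the canonical variables gives
\[\abs{\Cov(f(\zeta_z),f'(\zeta_{z'}))}\lesssim\varrho_{zz'}\norm{f(\zeta_z)}_{L^2}\norm{f'(\zeta_{z'})}_{L^2}.\]
If $f$ is even, the terms of degree one vanish and $\varrho_{zz'}$ may be replaced by $\varrho_{zz'}^2$. Summation with \eqref{EqWeak} proves (a).

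For large $N$ the densities of all $\zeta_z$ are bounded by a constant times that of $\cN(0,2\Sigma)$. Approximate $G$ by even polynomials in $L^2(\cN(0,2\Sigma))$. By (a) it then suffices to prove (b) for polynomial $G$. The covariances converge as claimed, because the off-diagonal terms involving $G$ contribute $\mathcal O(\max_z\sum_{z'\ne z}\varrho_{zz'}^2)=o(1)$. By Wick's formula, a joint cumulant of $F(\zeta_{z_1}),\dots,F(\zeta_{z_k})$ is a finite sum over connected diagrams on $k$ vertices. Each term is bounded by a constant times the product of the $\varrho_{z_iz_j}$ along a spanning tree, where $\varrho_{zz}=\mathcal O(1)$. By \eqref{EqWeak} the sum of these products over $z_1,\dots,z_k$ is $\mathcal O(N)$. So the cumulants of order $k\ge3$ of the normalised sums are $\mathcal O(N^{1-k/2})$, and the method of moments concludes the proof.
\end{proof}

\end{document}
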